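\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\diag{\mathop{\sf diag}}
\def\T{\intercal}
\def\Re{\mathop{\rm Re}}
\def\E{\mathbb E}
\def\P{\mathbb P}

\begin{document}
\title{Sign stability beyond trees: how much self-regulation a nonlinear network needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign-stability criteria apply only to networks in which every cycle is a negative feedback between two nodes. We treat arbitrary signed networks with bounded interactions. Let $\kappa$ be the growth rate, in the length, of the total gain of the cycles through a node, with negative two-cycles left out. We prove that self-regulation at rate $3\kappa$ makes every nonlinear time-varying system on the network contracting, provided that each negative two-cycle has a constant, possibly unknown, asymmetry. Below the rate $\kappa/26$, some linear system with the same signs and bounds is unstable. The classical criterion is the case $\kappa=0$. The proof uses an exact convex test for contraction, valid when each pair of reciprocal interactions ranges over a symmetric convex set. For rank-one random predator--prey networks with unit bounds, the required rate stays bounded as the network grows if and only if the expected degrees have a finite second moment. On Erd\H os--R\'enyi graphs of mean degree $c\ge1$, with bounded predator--prey interactions of random sign, a rate of order $\sqrt c$ makes the Lotka--Volterra system globally stable with high probability.
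\end{abstract}

\section{Introduction}

A model of a food web or a regulatory network usually specifies who acts on whom, with which sign, and roughly how strongly. The rate laws are much less certain. A useful stability criterion should therefore hold for all dynamics compatible with this coarse information.

The sign-stability theorem \cite{QR,MQ} is such a criterion for linear systems. If all self-loops are negative, stability for all magnitudes holds exactly when every other cycle is a negative feedback between two nodes. Angulo and Slotine \cite{AS} used contraction theory \cite{LS} to carry the sufficiency over to nonlinear systems. The conditions remain the same when the ratio of each two reciprocal interactions, which they call the asymmetry, is constant. As they point out, large networks rarely meet these conditions. One longer cycle is enough to violate them.

Two kinds of results allow longer cycles. Small-gain and $M$-matrix tests \cite{MH,RBS} apply to every graph, but they discard the signs. They demand strong self-regulation even on a predator--prey star, which needs none. Diagonal stability tests do use the signs, but their explicit forms concern special graphs such as trees, rings and cacti \cite{BH,Red,ArS,Arc}. Neither kind says how much self-regulation a general signed network needs.

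This question is also at the center of May's problem on the stability of large systems \cite{May}. Using the cavity method and simulations, Mambuca, Cammarota and Neri \cite{MCN} found that sparse random predator--prey matrices can be stabilized at a rate independent of their size, although their degrees are unbounded. Valigi, Neri and Cammarota \cite{VNC} attributed this to sign stability, and proposed the scarcity of short cycles as a sufficient condition. These studies concern eigenvalues, and their arguments are not rigorous proofs.

Here we determine the required rate, up to universal constant factors, for every signed network with bounded interactions. The answer is the growth rate of the cycle gains, with the negative two-cycles omitted. The upper bound holds for nonlinear time-varying systems with constant asymmetries. The lower bound is already forced by linear systems. In particular, for worst-case interaction strengths we obtain a necessary and sufficient condition for size-independent stability.

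Section II states the results and Section III proves them. Section IV treats delays, varying asymmetries and modules, and gives a spectral test. Section V concludes.

\section{Problem statement and main results}

Let $\mathcal G$ be a directed network on the nodes $1,\dots,n$. Each edge $j\to i$, $j\ne i$, carries a sign $\sigma_{ij}=\pm1$ and a bound $w_{ij}>0$. We set $w_{ij}=0$ when the edge is absent. A \emph{cycle} $C$ is a closed directed path through $|C|\ge2$ distinct nodes. Its sign is the product of its signs, and its \emph{gain} $w(C)$ is the product of its bounds. A negative cycle of length two is an \emph{antagonistic pair}.

We consider smooth systems
\begin{equation}\label{sys}
\dot x_i=f_i(x,t),\qquad x\in\mathbb R^n,\ t\ge0,
\end{equation}
and write $a_{ij}(x,t)=\partial f_i/\partial x_j$. System \eqref{sys} is \emph{contracting} if the distance between any two of its solutions decays exponentially.

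\begin{definition}
System \eqref{sys} is admissible at rate $\alpha>0$ if, for all $(x,t)$:
\begin{itemize}
\item[(i)] $a_{ii}\le-\alpha$ for all $i$;
\item[(ii)] $0\le\sigma_{ij}a_{ij}\le w_{ij}$ on each edge, and $a_{ij}=0$ for all other $j\neq i$;
\item[(iii)] on each antagonistic pair, $a_{ji}=-b_{ij}a_{ij}$ for some constant asymmetry $b_{ij}\in[0,\infty]$, where $b_{ij}=\infty$ means $a_{ij}\equiv0$.
\end{itemize}
The critical rate $\alpha^*$ of $\mathcal G$ is the infimum of the $\alpha$ at which all admissible systems are contracting.
\end{definition}

Condition (iii) is the hypothesis of \cite[Corollary 1]{AS}. Linear time-invariant systems satisfy it automatically, and the values $b_{ij}$ need not be known.

Let $N_k(i)$ be the sum of the gains of the cycles of length $k$ through node $i$, \emph{excluding antagonistic pairs}. Define
\begin{equation}\label{kappa}
\kappa=\max_{i}\ \max_{k\ge2}\ N_k(i)^{1/k}.
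\end{equation}

\begin{theorem}\label{main}
Every signed network satisfies
$$\kappa/26\le\alpha^*\le3\kappa .$$
More precisely, let $\alpha>0$.
\begin{itemize}
\item[(a)] If $\alpha\ge3\kappa$, each system admissible at rate $\alpha$ is contracting, in a constant diagonal metric.
\item[(b)] If $\alpha<\kappa/26$, some linear time-invariant system admissible at rate $\alpha$, with $a_{ij}\neq0$ on every edge, is exponentially unstable.
\end{itemize}
\end{theorem}

The equality $\kappa=0$ is exactly the classical sign-stability condition. So Theorem~\ref{main} contains that criterion and, for bounded interactions, its nonlinear version in \cite{AS}. It also shows that a family of networks can be stabilized at one common rate if and only if $N_k(i)\le R^k$ for a common $R$. Antagonistic pairs are the only cycles that cost nothing. The signs of the longer cycles change $\alpha^*$ by a bounded factor at most.

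\smallskip\noindent\emph{Example 1:} Take any simple graph of maximum degree $D$ and replace each link by a path of $\ell\ge\log_2D$ antagonistic pairs with unit bounds. A cycle of length $k$ meets $k/\ell$ of the original nodes, so $N_k(i)\le2D^{k/\ell}\le2^{k+1}$ and $\kappa<3$. Thus $\alpha=9$ suffices for all $D$ and all asymmetries. The small-gain test requires $\alpha>\sqrt D$.
\smallskip

Part (a) rests on an exact criterion. For each $i<j$, let $K_{ij}\subset\mathbb R^2$ be a nonempty compact convex set with $K_{ij}=-K_{ij}$. Let $\mathcal A$ be the set of matrices with zero diagonal and $(a_{ij},a_{ji})\in K_{ij}$ for all $i<j$. Fix $\Lambda=\diag(\alpha_i)$ with $\alpha_i>0$. For $d\in\mathbb R^n$ put
$$h_{ij}(d)=h_{ji}(d)=\max_{(u,v)\in K_{ij}}(d_iu+d_jv)\ge0 .$$
Let $H(d)$ be the symmetric matrix with diagonal entries $2\alpha_id_i$ and off-diagonal entries $-h_{ij}(d)$.

\begin{theorem}\label{exact}
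The following are equivalent.
\begin{itemize}
\item[(a)] Every system \eqref{sys} with $a_{ii}\le-\alpha_i$ and $(a_{ij},a_{ji})\in K_{ij}$ for all $(x,t)$ is contracting.
\item[(b)] $\det(\Lambda-A)\ne0$ for every $A\in\mathcal A$.
\item[(c)] $H(d)\succ0$ for some $d$ with positive entries.
\end{itemize}
In this case $\diag(d)$ is a common contraction metric for all these systems.
\end{theorem}

In such a family, contraction can therefore fail only if some constant member has a zero eigenvalue. Condition (c) is convex in $d$, and for polygons $K_{ij}$ it can be written as a linear matrix inequality. For rectangles it is the $M$-matrix test. For the segments $\{(u,-b_{ij}u):|u|\le w_{ij}\}$ we have $h_{ij}=w_{ij}|d_i-b_{ij}d_j|$. The metric of \cite{AS} makes all these terms vanish, which is possible on a tree but in general not on a cycle.

We next consider large random networks, in the rank-one model of \cite{CL}. Let $W_1,\dots,W_n$ be independent copies of a positive random variable $W$ of finite mean $m$. Given these, link each pair of nodes independently with probability $\min\{1,W_iW_j/(nm)\}$. Make each link an antagonistic pair, choosing its positive direction by any rule. Put $\nu=\E W^2/m\in(0,\infty]$. The choice $W\equiv c$ gives the Erd\H os--R\'enyi graph $G(n,c/n)$, with $\nu=c$.

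\begin{theorem}\label{random}
\begin{itemize}
\item[(a)] Let $\nu<\infty$. Suppose that the pairs $(w_{ij},w_{ji})$ are independent of each other and of the graph, with $\E w_{ij}\le\bar w$ for all $i\ne j$. Then for all $n$ and all $s>1$,
$$\P(\kappa>s\nu\bar w)\le\frac1{s^2(s-1)},\qquad \E\kappa\le2.2\,\nu\bar w .$$
\item[(b)] If all bounds equal $1$ and $1<\nu'<\nu$, then $\P(\kappa\ge\nu')\to1$ as $n\to\infty$.
\end{itemize}
Hence, with unit bounds, $\alpha^*$ is bounded in probability if $\E W^2<\infty$, and tends to infinity in probability otherwise.
\end{theorem}

For power laws $\P(W>x)\asymp x^{1-\gamma}$ with $\gamma>2$, the critical rate is thus bounded exactly when $\gamma>3$. Applying (a) with $w_{ij}=|a_{ij}|$ shows that the expected real part of the leading eigenvalue of a random predator--prey matrix is at most $7\nu\bar w$. This includes the boundedness predicted in \cite{MCN} for Erd\H os--R\'enyi graphs.

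On $G(n,c/n)$ with $c>1$, Theorem~\ref{random} gives a critical rate of order $c$, because it covers the worst dynamics. For Lotka--Volterra dynamics with random signs, May's smaller scale $\sqrt c$ is enough.

\begin{theorem}\label{LV}
There is an absolute constant $M$ with the following property. Fix $c\ge1$. On each link of $G(n,c/n)$ place two numbers in $[-1,1]$ with nonpositive product, which may depend on the whole graph. Multiply each such pair by an independent uniform sign to obtain $(a_{ij},a_{ji})$, and let all other entries of $A$ be zero. Then, with probability tending to one, there is a positive diagonal $D$ such that
$$DA+A^\T D\prec2M\sqrt c\,D .$$
On this event, for all $\alpha\ge M\sqrt c$ and all $r\in\mathbb R^n$, the system
$$\dot x_i=x_i\big(r_i-\alpha x_i+(Ax)_i\big)$$
has a nonnegative equilibrium that attracts every positive solution.
\end{theorem}

\section{Proof of the main results}

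\subsection{From determinants to a common metric}

For a single matrix, duality characterizations of diagonal stability are due to Barker, Berman and Plemmons \cite{BBP} and Kraaijevanger \cite{Kr}. They involve positive semidefinite matrices of arbitrary rank. The symmetry of the sets $K_{ij}$ allows us to work with a single vector instead.

\begin{proof}[Proof of Theorem~\ref{exact}]
(c)$\Rightarrow$(a). The difference $\delta$ of two solutions satisfies $\dot\delta=J\delta$, where $J$ is the average of the Jacobian over the segment joining them. By convexity, $J$ obeys the same constraints as the Jacobian. Since $K_{ij}=-K_{ij}$, we have $|d_iJ_{ij}+d_jJ_{ji}|\le h_{ij}(d)$. Therefore
$$\frac{d}{dt}\sum_id_i\delta_i^2\le-|\delta|^\T H(d)\,|\delta| ,$$
where $|\delta|$ is the vector of absolute values. This gives exponential decay.

(a)$\Rightarrow$(b). If $\Lambda-A$ is singular, then $\dot x=(A-\Lambda)x$ has a line of equilibria.

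(b)$\Rightarrow$(c). The set $\mathcal A$ is convex and contains $0$, so (b) gives $\det(\Lambda-A)>0$ on $\mathcal A$. Setting a row and the corresponding column to zero does not leave $\mathcal A$. Hence all principal minors of $\Lambda-A$ are positive, for every $A\in\mathcal A$.

For $d$ and $p$ in the closed unit simplex, let $y_i=\sqrt{p_i}$ and
$$\Phi(d,p)=\sum_{i<j}\sqrt{p_ip_j}\,h_{ij}(d)-\sum_i\alpha_id_ip_i=-\tfrac12y^\T H(d)y .$$
This function is continuous, convex in $d$, and concave in $p$.

Suppose that some $d$ has $\Phi(d,p)<0$ for all $p$. Taking $p$ at the vertices shows that all $d_i>0$. Moreover $H(d)\succ0$, because $z^\T Hz\ge|z|^\T H|z|$ for every $z$. So (c) holds.

Otherwise, the minimax theorem \cite{Sion} gives a $p$ with $\Phi(d,p)\ge0$ for all $d$. The pairs of entries of $A\in\mathcal A$ can be chosen separately, so
$$\Phi(d,p)=\max_{A\in\mathcal A}\ \sum_id_i\,y_i\big((A-\Lambda)y\big)_i .$$
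The sum is affine in $A$ and linear in $d$. A second use of the minimax theorem gives one $A\in\mathcal A$ with $y_i((A-\Lambda)y)_i\ge0$ for all $i$. On the support $U$ of $y$ we thus have $(Ay)_i=(\alpha_i+e_i)y_i$ with $e_i\ge0$. So the principal minor of $\Lambda+\diag(e)-A$ on $U$ vanishes. But this minor is a polynomial in the $e_i$ whose coefficients are principal minors of $\Lambda-A$, and so it is positive. This is a contradiction.
\end{proof}

\subsection{Antagonistic pairs cost nothing}

For a matrix $A$, let $a(C)$ be the product of its entries along the cycle $C$. The next lemma needs only an \emph{upper} bound on $a(C)$. Its proof is the ratio induction familiar from Dobrushin's criterion and the Lov\'asz local lemma; see \cite{SS}.

\begin{lemma}\label{det}
Let $A$ have zero diagonal. Suppose that $a(C)\le\gamma(C)\,\alpha^{|C|}$ for all cycles $C$, where $\gamma(C)\ge0$. If some $\tau>1$ satisfies
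\begin{equation}\label{local}
\sum_{C\ni i}\gamma(C)\,\tau^{|C|}\le\tau-1\quad\text{for all }i,
\end{equation}
then $\det(\alpha I-A)>0$.
\end{lemma}

\begin{proof}
Let $\Delta(U)$ be the principal minor of $I-A/\alpha$ on $U$, with $\Delta(\emptyset)=1$. We show by induction on $|U|$ that $\Delta(U)\ge\Delta(U\setminus i)/\tau>0$ for all $i\in U$. Grouping permutations by their cycle through $i$ gives
$$\Delta(U)=\Delta(U\setminus i)-\sum_{C\ni i,\ C\subseteq U}\frac{a(C)}{\alpha^{|C|}}\,\Delta(U\setminus C).$$
By induction, $0<\Delta(U\setminus C)\le\tau^{|C|-1}\Delta(U\setminus i)$. Hence \eqref{local} yields $\Delta(U)/\Delta(U\setminus i)\ge1-(\tau-1)/\tau=1/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Fix an admissible system. If $\{i,j\}$ is not an antagonistic pair, let $K_{ij}=[-w_{ij},w_{ij}]\times[-w_{ji},w_{ji}]$. If it is, intersect this rectangle with the line $v=-b_{ij}u$.

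Every $A\in\mathcal A$ then has $a(C)\le0$ on antagonistic pairs and $a(C)\le w(C)$ on all other cycles. Take $\gamma(C)=0$ for the former, $\gamma(C)=w(C)\alpha^{-|C|}$ for the latter, and $\tau=3/2$. As $\alpha\ge3\kappa$,
$$\sum_{C\ni i}\gamma(C)\tau^{|C|}\le\sum_{k\ge2}\Big(\frac{3\kappa}{2\alpha}\Big)^k\le\frac12=\tau-1 .$$
Lemma~\ref{det} gives condition (b) of Theorem~\ref{exact}, and the claim follows.
\end{proof}

This proof does not use the signs in (ii). The interactions may change sign in time, as they may in \cite{AS}, as long as their magnitudes remain bounded by $w_{ij}$ and (i) and (iii) hold.

\subsection{All other cycles have a cost}

A single loop through three or more nodes becomes unstable at high gain, as its root locus shows \cite{AS,Gib}. We need a version of this fact for many loops of different lengths, with a constant that does not depend on their number.

\begin{lemma}\label{slit}
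Let $g(\lambda)=\sum_{k\ge3}g_k\lambda^{-k}$, with $g_k\ge0$, converge for $|\lambda|>\alpha$. Suppose that on the half-plane $\Re\lambda>\alpha$ the function $g$ omits one of the rays $[1,\infty)$ and $(-\infty,-1]$. Then $g(4\alpha)\le8$.
\end{lemma}

\begin{proof}
In the first case $g(4\alpha)<1$. In the second case, the principal square root $\psi=\sqrt{1+g}$ maps the half-plane into $\{\Re\psi>0\}$. For real $\lambda>\alpha$, the Schwarz--Pick lemma gives $|\psi'|/\psi\le1/(\lambda-\alpha)$. Also $|g'|\ge3g/\lambda$, because the series starts at $k=3$. Hence
$$\frac{3g}{2\lambda(1+g)}\le\frac1{\lambda-\alpha}.$$
At $\lambda=4\alpha$ this reads $g/(1+g)\le8/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\mathcal Q$ be the set of matrices with zero diagonal that satisfy (ii). Suppose that those with $a_{ij}\ne0$ on every edge have all their eigenvalues in $\Re\lambda\le\alpha$. By continuity, so do all matrices of $\mathcal Q$. It suffices to deduce $N_k(i)\le(26\alpha)^k$ for all $i$ and $k$.

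For $k=2$, keep the positive two-cycles through $i$ at full strength and delete all other edges. The resulting matrix has the eigenvalue $N_2(i)^{1/2}$, so $N_2(i)\le\alpha^2$.

Let $k\ge3$. Give each node $j\ne i$ a sign $s_j$ and a label ``in'' or ``out'', and choose one more sign $\varepsilon$. Make all choices independently and uniformly. For $j,l\ne i$, keep the edge
\begin{itemize}
\item $l\to j$ if $s_j\sigma_{jl}s_l=1$;
\item $i\to j$ if $j$ is ``out'' and $s_j\sigma_{ji}=1$;
\item $j\to i$ if $j$ is ``in'' and $\sigma_{ij}s_j=\varepsilon$.
\end{itemize}
A cycle of length $k$ through $i$ is kept entirely exactly when $k-1$ signs $s_j$, the sign $\varepsilon$ and two labels take prescribed values. This has probability $2^{-k-2}$. Fix a choice for which the kept cycles of this kind have total gain at least $2^{-k-2}N_k(i)$.

For $\theta\in[0,1]$, let $A_\theta\in\mathcal Q$ have the kept edges at full strength, except that those entering $i$ are multiplied by $\theta$. Put $s_i=1$, list node $i$ first, and conjugate by $\diag(s)$. Then $A_\theta$ becomes
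$$\begin{pmatrix}0&\varepsilon\theta u^\T\\ v&P\end{pmatrix},$$
where $u$, $v$ and $P$ are entrywise nonnegative. The labels ensure that $u^\T v=0$.

The case $\theta=0$ and the Perron--Frobenius theorem show that the spectral radius of $P$ is at most $\alpha$. For $|\lambda|>\alpha$ we may therefore define
$$g(\lambda)=\frac{u^\T(\lambda I-P)^{-1}v}{\lambda}=\sum_{l\ge3}\frac{u^\T P^{\,l-2}v}{\lambda^{l}} .$$
Its coefficients are nonnegative, and $g_k\ge2^{-k-2}N_k(i)$. Moreover,
$$\det(\lambda I-A_\theta)=\lambda\det(\lambda I-P)\big(1-\varepsilon\theta g(\lambda)\big).$$
The left side does not vanish for $\Re\lambda>\alpha$ and $\theta\in[0,1]$. So $\varepsilon g$ omits $[1,\infty)$ on this half-plane. Lemma~\ref{slit} gives $g_k\le8(4\alpha)^k$, and therefore
$$N_k(i)\le32\,(8\alpha)^k\le(26\alpha)^k ,$$
since $(26/8)^3>32$.
\end{proof}

\subsection{Counting cycles in random networks}

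\begin{proof}[Proof of Theorem~\ref{random}]
(a) All two-cycles are antagonistic, so $N_2=0$. For $k\ge3$, the sum $\sum_iN_k(i)$ runs over sequences of $k$ distinct nodes that form a cycle. Each sequence contributes at most $(\bar w\,\E W^2/(nm))^k$ in expectation, so $\E\sum_iN_k(i)\le(\nu\bar w)^k$. Markov's inequality and a union bound give
$$\P(\kappa>s\nu\bar w)\le\sum_{k\ge3}s^{-k}=\frac1{s^2(s-1)} .$$
Integrating from $s=2$ gives $\E\kappa\le(2+\ln2-\frac12)\nu\bar w\le2.2\,\nu\bar w$.

(b) Choose $R$ such that $\nu_R=\E[W^2;W\le R]/m>\nu'$. Condition on the $W_i$ and keep only the nodes with $W_i\le R$. By the law of large numbers we may assume that $\mu=\sum_iW_i^2/(nm)$, summed over the kept nodes, tends to $\nu_R>1$. Put $\eta=R^2/(nm)$, which is less than $1$ for large $n$, and $k=\lceil\log^2n\rceil$.

Let $X$ count the sequences of $k$ distinct kept nodes that form a cycle. Then $(\mu-k\eta)^k\le\E X\le\mu^k$, so $\E X\sim\mu^k$.

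To bound the variance, fix one such sequence $C$. Consider the sequences $C'$ that share a link with $C$, and sum the probabilities that the links of $C'$ outside $C$ are present. Exactly $2k$ sequences have the same links as $C$. Any other $C'$ alternates between $q\ge1$ paths in $C$ and $q$ paths using no link of $C$. Each path in $C$ can be chosen in at most $2k^2$ ways. Each of the other paths has at most $k$ possible lengths. The paths of length $\ell$ between two given nodes have total probability at most $\eta\mu^{\ell-1}$. Allowing $k$ choices for the first node of $C'$, the sum is at most
$$2k+k\mu^k\sum_{q\ge1}(2k^3\eta)^q=o(\mu^k).$$
Thus $\mathrm{Var}\,X=o((\E X)^2)$, and $X\ge\mu^k/2$ with probability tending to one. On this event
$$\kappa\ge(X/n)^{1/k}\ge\mu\,(2n)^{-1/k}\to\nu_R>\nu' .$$
The last assertion of the theorem follows from Theorem~\ref{main}.
\end{proof}

\subsection{A metric that removes the hubs}

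For Theorem~\ref{LV} we balance the links at nodes of high degree, as one would on a tree. The mismatch that this creates around cycles is spread over the remaining links.

Choose an absolute constant $M_0\ge12$ such that $x\ge8\log(8x)(1+\log x)$ for all $x\ge M_0$. A node is a \emph{hub} if its degree exceeds $M_0c$. In this subsection cycles are undirected and have length at least three. A cycle $C$ is \emph{heavy} if
$$\sum_{\text{hubs }j\in C}(1+\log\deg j)>|C|/2 .$$

\begin{lemma}\label{heavy}
With probability tending to one, the heavy cycles of $G(n,c/n)$ are pairwise node-disjoint.
\end{lemma}

\begin{proof}
Condition on the presence of a given cycle of length $k$, and fix a set $U$ of its nodes. Their total degree $T$ is at most $2|U|+2Y$, where $Y$ counts the links outside the cycle that touch $U$. This is a binomial variable with $\E e^Y\le e^{2c|U|}$.

Suppose that the cycle is heavy and that $U$ is its set of hubs. Then $T>M_0c|U|$, and the choice of $M_0$ gives $T>4k\log(8c)$. Averaging these inequalities yields
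$$Y>k\log(8c)+(M_0c/4-1)|U|\ge k\log(8c)+2c|U| .$$
This has probability at most $(8c)^{-k}$. So the expected number of heavy cycles of length $k$ is at most $c^k2^k(8c)^{-k}=4^{-k}$.

Heavy cycles longer than $L$ therefore exist with probability at most $4^{-L}$. For fixed $L$, two distinct cycles of length at most $L$ meet with probability $O(1/n)$, since their union then has more links than nodes. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{LV}]
We look for $D=\diag(e^{2\phi_i})$. It suffices to prove $\|S\|<M\sqrt c$ for the symmetric matrix
$$S_{ij}=\tfrac12\big(a_{ij}e^{\phi_i-\phi_j}+a_{ji}e^{\phi_j-\phi_i}\big).$$
Call a link \emph{fixed} if it touches a hub and lies on no heavy cycle. Call all other links \emph{free}.

For a fixed link let $\ell_{ij}=\max\{\deg i,\deg j\}$. The function $|a_{ij}|e^\psi-|a_{ji}|e^{-\psi}$ is at most $1/\ell_{ij}$ at $\psi=-\log\ell_{ij}$, and at least $-1/\ell_{ij}$ at $\psi=\log\ell_{ij}$. By continuity, and because $a_{ij}a_{ji}\le0$, there is $\psi_{ij}=-\psi_{ji}$ with
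$$|\psi_{ij}|\le\log\ell_{ij},\qquad|a_{ij}e^{\psi_{ij}}+a_{ji}e^{-\psi_{ij}}|\le1/\ell_{ij}.$$
On free links put $\psi_{ij}=\psi_{ji}=1$.

The inequalities $\phi_i-\phi_j\le\psi_{ij}$, imposed in both directions of every link, have a solution if the $\psi$'s have a nonnegative sum along every closed walk. Indeed, one can then take shortest-path distances. Going back and forth along a link gives the sum $0$ or $2$. A heavy cycle has only free links. On any other cycle $C$, each hub is an endpoint of two links, so the sum is at least
$$|C|-\sum_{\text{fixed links}}(1+\log\ell_{ij})\ge|C|-2\!\!\sum_{\text{hubs }j\in C}\!\!(1+\log\deg j)\ge0 .$$
We obtain $\phi$ with $\phi_i-\phi_j=\psi_{ij}$ on fixed links and $|\phi_i-\phi_j|\le1$ on free links. It depends only on the graph and the magnitudes $|a_{ij}|$.

Split $S$ into three parts. The fixed links contribute a matrix with absolute row sums at most $1/2$. On free links $|S_{ij}|\le2$. The free links that touch a hub lie on heavy cycles, so by Lemma~\ref{heavy} they contribute a matrix of norm at most $4$, with probability tending to one.

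The third part $S'$ comes from the links between non-hubs. Given the graph and the pairs before the signs are applied, its entries are constants of modulus at most $2$ times independent signs. Let $S''$ be obtained by replacing these constants by $1$. The contraction principle for Rademacher sums \cite[Theorem 4.4]{LT} gives
$$\P(\|S'\|>2s)\le2\,\P(\|S''\|>s).$$

It remains to bound $S''$. If $c<2$, then $\|S''\|\le M_0c\le2M_0\sqrt c$. For $c\ge2$ we use \cite[Theorem 1.1]{LLV} in the following form. With probability at least $1-1/n$, the adjacency matrix $B$ of $G(n,\beta/n)$ has this property: if the links at any set of at most $10n/\beta$ nodes are deleted, and the resulting matrix $B'$ has maximum degree at most $\beta'$, then $\|B'-\E B\|\le M_1(\sqrt\beta+\sqrt{\beta'})$. Here $M_1$ is absolute.

The links of each sign form a copy of $G(n,\beta/n)$ with $\beta=c/2$. The fraction of hubs tends in probability to $\P(\mathrm{Poisson}(c)>M_0c)$, which is less than $1/c$ by Chebyshev's inequality. Delete the links at hubs from both copies and subtract. The expectations cancel, so $\|S''\|\le2M_1(1+\sqrt{M_0})\sqrt c$ with probability tending to one. This proves the matrix inequality.

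Finally, Takeuchi and Adachi \cite{TA} proved that if $DJ+J^\T D\prec0$ for a positive diagonal $D$, then for every $r$ the system $\dot x_i=x_i(r_i+(Jx)_i)$ has a nonnegative equilibrium attracting all positive solutions. Apply this with $J=A-\alpha I$.
\end{proof}

\section{Discussion and extensions}

\subsection{Delayed interconnections}

Consider the differential system
$$\dot\delta_i(t)=a_{ii}(t)\delta_i(t)+\sum_{j\ne i}a_{ij}(t)\delta_j(t-T_{ij}),$$
with constant delays and coefficients constrained as in Theorem~\ref{exact}. Suppose that delays occur only on pairs for which $K_{ij}$ is the rectangle $[-w_{ij},w_{ij}]\times[-w_{ji},w_{ji}]$. Then $H(d)\succ0$ implies exponential decay for all values of the delays.

Indeed, $H(d)$ is a nonsingular $M$-matrix, so $Hz>0$ for some $z>0$. Take
$$V=\sum_id_i\delta_i^2+\sum_{i\neq j}d_iw_{ij}\frac{z_i}{z_j}\int_{t-T_{ij}}^te^{\eta(s-t+T_{ij})}\delta_j(s)^2ds .$$
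Bound each cross term by $2|\delta_i\delta_j|\le(z_j/z_i)\delta_i^2+(z_i/z_j)\delta_j^2$. The delayed squares cancel, and
$$\dot V+\eta V\le-\sum_i\big((Hz)_i/z_i-O(\eta)\big)\delta_i^2\le0$$
for small $\eta>0$. So the bound $3\kappa$ remains sufficient for such differential systems, provided that the delayed antagonistic pairs are counted in $N_2$.

\subsection{Time-varying asymmetries}

Suppose that an asymmetry varies arbitrarily in an interval $[b^-,b^+]\subset(0,\infty)$. The pair $(a_{ij},a_{ji})$ then lies in the parallelogram with vertices $\pm w_{ij}(1,-b^-)$ and $\pm w_{ij}(1,-b^+)$. The maximum of $uv$ on this parallelogram is
$$\pi_{ij}=w_{ij}^2\,\frac{(b^+-b^-)^2}{8(b^++b^-)} .$$
The proof of Theorem~\ref{main}(a) applies unchanged if this pair is counted in $N_2$ with gain $\pi_{ij}$. Unlike the condition in \cite[Theorem 1]{AS}, this needs no bound on $\dot b_{ij}$.

If the signs may also switch in time, the extra term is necessary. On a star with center $i$, the maximizing points form a matrix $A$ with the eigenvalue $(\sum_j\pi_{ij})^{1/2}$. This matrix is a convex combination of matrices whose pairs are all antagonistic, with asymmetries $b^\pm$. Switching among them with a short period $T$ gives the monodromy matrix $I+T(A-\alpha I)+O(T^2)$. It is unstable when $\alpha^2<\sum_j\pi_{ij}$, and it remains so after the switching is smoothed.

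\subsection{Vector nodal dynamics}

Let the nodes be modules, with Jacobian blocks satisfying $A_{ii}+A_{ii}^\T\preceq-2\alpha I$ and $\|A_{ij}\|\le w_{ij}$. On antagonistic pairs assume $A_{ji}=-b_{ij}A_{ij}^\T$ with $b_{ij}$ constant. For unit vectors $\xi$ and $\zeta$, the point $(\xi^\T A_{ij}\zeta,\zeta^\T A_{ji}\xi)$ lies in the set $K_{ij}$ of Section III-B. The estimate of Section III-A then holds with $\|\delta_i\|$ in place of $|\delta_i|$. Hence $\alpha\ge3\kappa$ gives contraction, whatever the dimensions of the modules.

\subsection{A spectral test}

Computing $\kappa$ requires counting cycles. When all two-cycles are antagonistic, one eigenvalue computation gives a sufficient rate. Let $B$ be the non-backtracking matrix indexed by ordered pairs of distinct nodes. Its entries are $B_{(i,j),(l,i)}=w_{il}$ for $l\ne j$, and zero otherwise.

\begin{proposition}
If all two-cycles of $\mathcal G$ are antagonistic, then $\alpha^*$ is at most the spectral radius $\rho(B)$.
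\end{proposition}

\begin{proof}
Let $\alpha>\rho(B)$. By Theorem~\ref{exact}, it suffices to show that $Av=\alpha v$ forces $v=0$ whenever $|a_{ij}|\le w_{ij}$ and $q_{ij}=-a_{ij}a_{ji}\ge0$. We use a substitution that is standard for non-backtracking operators \cite{An}. Brouwer's theorem gives numbers $g_{ij}\in(0,1/\alpha]$ with $1/g_{ij}=\alpha+\sum_{l\ne i,j}q_{il}g_{li}$. Put $y_{ij}=v_i-g_{ij}a_{ij}v_j$. Substituting $v_l=y_{li}+g_{li}a_{li}v_i$ for $l\ne i,j$ into row $i$ gives
$$y_{ij}=g_{ij}\sum_{l\ne i,j}a_{il}\,y_{li}.$$
Thus $|y|\le B|y|/\alpha$, and so $y=0$. Row $i$ now reads $(\alpha+\sum_{l\neq i}q_{il}g_{li})v_i=0$, whence $v=0$.
\end{proof}

\section{Concluding remarks}

The classical sign-stability theorem identifies the networks that need only an arbitrarily small rate of self-regulation. Theorem~\ref{main} gives the rate needed by every other network with bounded interactions, up to a factor of $78$. With constant asymmetries, the same estimate holds for linear and for nonlinear time-varying dynamics. For the design of large networks, this means that antagonistic pairs may be added freely as long as the growth rate of the longer cycles stays under control.

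We have not optimized the constants $3$ and $26$. The lower bounds concern a uniform rate and the worst interaction strengths. Theorem~\ref{LV} shows that specific models can need less, and the best constant in that theorem remains to be found.

\end{document}
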